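\documentclass[runningheads,11pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Randomized Strategyproof Mechanism for Participatory Budgeting With Substitutes, Complements, and Unequal Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strategyproof Participatory Budgeting With Project Interactions}
\institute{}
\maketitle

\begin{abstract}
Goyal, Sarmasarkar, and Goel introduced a participatory budgeting ballot on which voters can declare projects in a group to be substitutes or complements. Their incentive guarantees need unit costs and exclude complements, and they asked for a strategyproof mechanism without these assumptions. We give one, and determine up to a constant factor how much welfare strategyproofness costs in the following setting. There is one overall budget, and project costs are arbitrary. Groups have at most $s$ projects, and any one group is affordable. A voter allocates to a group at least the cost of each single project she approves there, which is automatic for unit costs. Our randomized mechanism is strategyproof in expectation, runs in polynomial time, never exceeds the budget, and approximates the optimal social welfare within a factor $34s$. No strategyproof mechanism guarantees a factor below $s$. If voters may allocate as little as a $1/\sigma$ fraction of a project's cost, the optimal factor is $\Theta(\sigma s)$. These bounds do not depend on the budget or on the numbers of voters and projects.

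The mechanism extends to laminar maximum funding constraints of height $h$, with a further factor $h^2$ when the fund allocations in the votes respect the constraints. With a minimum funding constraint, or with non-laminar maximum constraints, the loss can be $\Omega(\sqrt m)$ for $m$ projects. Deterministic mechanisms have unbounded loss already for $s=2$. Finally, for unit costs and an overall budget, we give a rule on ordinary Knapsack votes that attains a tenth of the optimal overlap welfare and is strategyproof for all monotone preferences over the approved projects.
\end{abstract}

\section{Introduction}

In participatory budgeting (PB), residents vote on which projects to fund from a public budget $B$. In Knapsack voting \cite{goel}, each voter submits a set of projects that fits in the budget. When projects have unit costs and a voter's utility is the number of her projects that get funded, choosing the most approved projects is both welfare-optimal and strategyproof.

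Real projects have different costs, and their utilities interact. Goyal, Sarmasarkar, and Goel \cite{gsg} proposed \emph{PB with project interactions} (PBPI) to capture this. The organizer divides the projects into groups. A voter divides the budget among the groups, approves projects in each group, and says whether she needs all of them. This added expressiveness creates reasons to misreport.

\begin{example}\label{ex:pairs}
Three streets each need a crossing and a traffic light. Each of the six projects costs $1$, and $B=3$, so at most one street can be completed. A voter values completing the first street at $2$ and completing the second at $1$. Half a street is worth nothing to her. If the second street narrowly leads the first, she gains by hiding her support for it.
\end{example}

Goyal et al.\ showed that welfare maximization is manipulable with complements, and also with substitutes. Their positive results on incentives assume unit costs and no complements, and they left open the design of a strategyproof mechanism without these assumptions.

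Strategyproofness alone is easy to obtain, for example by letting a random voter decide. But suppose that only one project is affordable, that $\sqrt n$ of the $n$ voters want the same project, and that everyone else wants a different one. A random dictator then yields welfare below $2$, while the optimum is $\sqrt n$. The question is therefore how much welfare a strategyproof mechanism can guarantee. We show that the answer is governed by the size of the groups and not by the size of the election.

\subsection{Overview of the Mechanism}

The manipulation in Example~\ref{ex:pairs} works because supporting one project can harm another. We remove this possibility. Each project must clear a threshold, and its threshold is computed \emph{only from the votes of those who do not support it}. A truthful vote then maximizes the funding probability of all the voter's projects simultaneously. She has no trade-off to make, whatever the interactions between them.

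The danger is overspending, because projects with the same supporters do not see each other as competitors. Here we use a feature of the PBPI ballot: each vote must itself respect the budget. This limits how much competition the supporters of a project can hide (Lemma~\ref{lem:spend}).

A second difficulty comes from unequal costs. A cheap project can be popular only because it complements several expensive and less popular ones, and funding it alone is useless. We pass part of its weight on to the more expensive projects in its group, in a way that gives no voter a reason to approve them falsely (Lemma~\ref{lem:lift}).

\subsection{Our Results}

Let $s$ be the maximum size of a group. Let $\sigma\ge1$ be such that a voter who approves a project must allocate at least a $1/\sigma$ fraction of its cost to its group. For unit costs, every PBPI vote satisfies this with $\sigma=1$.

Our main result concerns elections with only an overall budget, in which each group is affordable on its own. For these, \emph{the best welfare approximation ratio of a mechanism that is strategyproof in expectation is $\Theta(\sigma s)$}. The upper bound is $34\sigma s$ (Theorem~\ref{thm:main}). It holds for arbitrary costs and for any mixture of substitute, complementary, independent, and contradictory projects. The lower bound is $\sigma s$ for integer $\sigma$ (Theorem~\ref{thm:lower}). Thus, for fixed $\sigma$, small groups admit a constant-factor strategyproof mechanism. Small groups are also the regime that Goyal et al.\ identify as realistic.

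We then allow maximum funding constraints that form a tree of height $h$. If the fund allocations in a vote exceed these constraints by at most a factor $\lambda$, the ratio is $34h^2\lambda\sigma s$ (Theorem~\ref{thm:laminar}). Dropping the assumption that groups are affordable costs at most a further factor $2^s$ (Corollary~\ref{cor:afford}).

For unit costs and an overall budget, we can dispense with groups. We give a rule on Knapsack votes that is strategyproof for every monotone utility over the approved projects and is a $10$-approximation for the overlap welfare. More generally, it gives a $10s$-approximation when each voter forms her own classes of at most $s$ substitutes (Theorem~\ref{thm:free}).

Three restrictions in Theorem~\ref{thm:laminar} are needed. Deterministic mechanisms lose a factor linear in the number of voters (Theorem~\ref{thm:det}). Non-laminar maximum constraints can force a loss of $\Omega(\sqrt m)$ for $m$ projects, and so can one minimum constraint with unequal costs (Theorem~\ref{thm:lower}).

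\subsection{Related Work}

\textbf{On Project Interactions in PB. }
Jain et al.\ \cite{jain} study the complexity of welfare maximization with interactions inside groups. Fairstein et al.\ \cite{fairstein} study proportionality when voters name their own substitutes. Yuan and Tang \cite{yuan} bound the welfare lost by simple ballots under submodular utilities. The closest work on incentives is that of Goyal et al.\ \cite{gsg}. For unit costs, they prove strategyproofness with singleton groups under laminar constraints. They also show that truthful voting is a Nash equilibrium on a class of profiles with commonly ordered substitutes. We know of no earlier strategyproof mechanism for PB with complements whose welfare guarantee is independent of the size of the election.

\textbf{On Strategic Voting. }
With indivisible projects of unequal cost, the greedy rule is only approximately strategyproof \cite{goel,rey}. For public projects with matroid rank sum utilities, Dughmi \cite{dughmi} gives a truthful constant-factor mechanism that uses payments. Fotakis et al.\ \cite{fotakis} treat public projects using verification of some voters. We use neither payments nor verification. For unrestricted cardinal preferences, strategyproof voting loses a factor polynomial in the number of alternatives \cite{fm}. The property behind our mechanism is an analogue, for approval votes, of the later-no-harm property of ranked voting \cite{woodall}.

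\textbf{On the Technique. }
We borrow the idea of a separate computation for each candidate from auctions with private interdependent values \cite{egz,efgmm,efmm}. The nearest construction is the eating mechanism of Eden et al.\ \cite{efmm}. It determines each bidder's share of a single item by a water-filling process in which her own signal is removed from the other bidders' values, and it charges payments. In our setting, projects take the place of bidders, and the budget constraint on votes takes the place of their self-bounding condition. Our strategic agents each support many projects, and there are no payments. The shares must also respect costs and nested constraints and must deliver complete bundles. Our rounding step is the standard first-fit decreasing argument.

\section{Model}

We recall the PBPI model of \cite{gsg} and state the additional assumptions we use.

\subsection{Ballots and Utilities}

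There are $n$ voters, a set $P$ of $m$ projects with positive integer costs $c_j$, and a positive integer budget $B$. We write $c(X)=\sum_{j\in X}c_j$. The projects are partitioned into groups $z_1,\dots,z_r$, each of size at most $s$. Some groups are marked \emph{contradictory}, which means that at most one of their projects can be funded.

For each group $g$, the vote of voter $i$ specifies an integer fund allocation $f^i_g\ge0$, an approval set $S^i_g\subseteq z_g$, and a complementarity bit $t^i_g$. The allocations satisfy $\sum_g f^i_g\le B$. In a contradictory group, $|S^i_g|\le1$. Her utility is $u_i(Q)=\sum_g u_{ig}(Q)$, where
\[
u_{ig}(Q)=
\begin{cases}
0 & \text{if } t^i_g=1 \text{ and } S^i_g\not\subseteq Q,\\
\min\{f^i_g,\;c(Q\cap S^i_g)\} & \text{otherwise.}
\end{cases}
\]
We take $S^i_g=\emptyset$ whenever $f^i_g=0$, which does not change utilities. The social welfare is $U(Q)=\sum_i u_i(Q)$.

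A pair $(i,g)$ with $S^i_g\neq\emptyset$ is a \emph{request}. Its \emph{value} is $v_{ig}=u_{ig}(S^i_g)$.

\subsection{Funding Constraints and Mechanisms}

Each label $l$ has a nonempty set of projects $P_l$ and a maximum funding level $B_l>0$. The root label has $P_0=P$ and $B_0=B$. Unless stated otherwise, we assume as in \cite{gsg} that the sets $P_l$ are laminar and that projects in the same group have the same labels. The labels thus form a rooted tree. Its \emph{height} $h$ is the largest number of labels on a project, counting the root.

An outcome $Q\subseteq P$ is \emph{feasible} if $c(Q\cap P_l)\le B_l$ for all $l$ and $Q$ has at most one project from each contradictory group. Let $\OPT$ be the largest welfare of a feasible outcome.

\begin{definition}[Admissible votes]\label{def:adm}
The ballot has two rational parameters $\sigma,\lambda\ge1$, fixed before voting. A vote is admissible if
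\[
c_j\le\sigma f^i_g\quad\text{for all } g \text{ and } j\in S^i_g,
\qquad\text{and}\qquad
\sum_{g:\,z_g\subseteq P_l}f^i_g\le\lambda B_l\quad\text{for all } l.
\]
\end{definition}

Every PBPI vote is admissible for $\sigma=\max_j c_j$ and $\lambda=\max_l B/B_l$. The choice $\sigma=1$ asks a voter to allocate enough to pay for any one project that she approves. With only an overall budget, we have $h=1$ and take $\lambda=1$.

\begin{definition}[Mechanisms]
A mechanism maps each profile of admissible votes to a lottery over feasible outcomes. It is \emph{strategyproof} if, whatever the other votes are, no voter with an admissible true vote can raise her expected utility by submitting another admissible vote. It has \emph{ratio} at most $\alpha$ if $\E[U(Q)]\ge\OPT/\alpha$ on every profile.
\end{definition}

\begin{assumption}[Affordable groups]\label{ass:afford}
Each non-contradictory group is a feasible outcome on its own, and so is each single project.
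\end{assumption}

Our upper bounds use only the following properties of the utilities.

\begin{observation}\label{obs:util}
Every request $(i,g)$ of an admissible vote satisfies:
\begin{enumerate}
\item[(U1)] $u_{ig}$ is monotone, $u_{ig}(\emptyset)=0$, and $u_{ig}(Q)$ depends only on $Q\cap S^i_g$;
\item[(U2)] $u_{ig}(Q)\le c(Q\cap S^i_g)$;
\item[(U3)] $v_{ig}\ge c_j/\sigma$ for every $j\in S^i_g$.
\end{enumerate}
\end{observation}

\subsection{Limitations}

Feasibility holds for every realized outcome, but incentives and welfare are measured in expectation. Our mechanisms may leave much of the budget unspent, and they do not handle minimum funding constraints. We have not optimized the constants. The results identify the order of the worst-case loss from strategyproofness, and we do not propose the mechanisms for use as they stand.

\section{A Strategyproof Mechanism for PBPI}

\begin{theorem}\label{thm:main}
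Suppose that the only funding constraint is the overall budget and that Assumption~\ref{ass:afford} holds. For arbitrary project costs, there is a polynomial-time strategyproof mechanism on admissible votes with ratio at most $34\sigma s$.
\end{theorem}

We first assign a weight to each project, and then turn the weights into a lottery.

\subsection{Prices Set by Non-Supporters}\label{sec:prices}

In this subsection, each voter $i$ submits an arbitrary set $A_i\subseteq P$ with $c(A_i)\le b$, where $b>0$ is fixed. Define
\[
N_j=\{i: j\in A_i\},\qquad \nu_j=|N_j|,\qquad \nu^k_j=|N_j\setminus N_k|.
\]
We call $N_j$ the \emph{supporters} of $j$. The vector $\nu^k$ gives the scores after all supporters of $k$ have been removed.

Let $\phi(x)=\min\{1,\max\{0,x-1\}\}$. This function is nondecreasing and $1$-Lipschitz. It equals $0$ for $x\le1$ and $1$ for $x\ge2$. We set $\phi(x/0)=1$ for $x>0$ and $\phi(0/0)=0$, which are the limits as the denominator decreases to zero. For a score vector $w\ge0$, define the \emph{demand} and the \emph{price} by
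\[
D(w,\theta)=\sum_j c_j\,\phi(w_j/\theta),\qquad
p(w)=\min\{\theta\ge0: D(w,\theta)\le 2b\}.
\]
The demand is continuous and nonincreasing in $\theta$, and it vanishes for large $\theta$. So the price exists, and $D(w,p(w))=2b$ whenever $p(w)>0$. The price is nondecreasing in each coordinate of $w$. The \emph{weight} of project $k$ is
\begin{equation}\label{eq:y}
y_k=\phi\big(\nu_k/p(\nu^k)\big).
\end{equation}

\begin{lemma}\label{lem:mono}
(a) If $k\in A_i$, then replacing $A_i$ by any other set does not increase $y_k$.
(b) If $N_k\subseteq N_j$, then $y_k\le y_j$.
\end{lemma}

\begin{proof}
(a) The set $N_k$ can only lose voter $i$. Each set $N_j\setminus N_k$ did not contain $i$, so it can only gain her. Hence $\nu_k$ does not increase and $p(\nu^k)$ does not decrease.

(b) We have $\nu_k\le\nu_j$, and $\nu^k\ge\nu^j$ in every coordinate. \qed
\end{proof}

Different projects face different prices, and these can be far below $p(\nu)$. The next lemma shows that the total weight is nevertheless bounded.

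\begin{lemma}\label{lem:spend}
$\sum_j c_jy_j\le4b$.
\end{lemma}

\begin{proof}
Assume that some weight is positive. For each $j$ with $y_j>0$, put $\theta_j=\max\{p(\nu^j),\nu_j/2\}>0$. Then $y_j=\phi(\nu_j/\theta_j)$, because both sides equal $1$ when $p(\nu^j)<\nu_j/2$. Among these projects, let $k$ minimize $\theta_k$. For every project $j$,
\begin{equation}\label{eq:lip}
y_j\;\le\;\phi(\nu_j/\theta_k)\;\le\;\phi(\nu^k_j/\theta_k)+\frac{|N_j\cap N_k|}{\theta_k}.
\end{equation}
Multiply by $c_j$ and sum over $j$. The first terms sum to $D(\nu^k,\theta_k)$, which is at most $2b$ since $\theta_k\ge p(\nu^k)$. The second terms sum to
\[
\frac1{\theta_k}\sum_{i\in N_k}c(A_i)\le\frac{b\,\nu_k}{\theta_k}\le2b.
\]
\qed
\end{proof}

\begin{lemma}\label{lem:score}
Let $p=p(\nu)$. If $\nu_j>0$ and $\nu_j\ge2p$, then $y_j=1$. Moreover, $\sum_j c_j\nu_jy_j\ge2bp$.
\end{lemma}

\begin{proof}
Since $\nu^j\le\nu$, we have $y_j\ge\phi(\nu_j/p)$, which gives the first claim. The second is trivial if $p=0$. Otherwise, $\phi(\nu_j/p)>0$ implies $\nu_j>p$, and so $\sum_jc_j\nu_jy_j\ge p\,D(\nu,p)=2bp$. \qed
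\end{proof}

\subsection{From Weights to a Lottery}

We arrange the projects into \emph{chains}. Each non-contradictory group is one chain, ordered by nondecreasing cost with a fixed tie-breaking rule. Each project of a contradictory group is a chain by itself. Write $j\preceq a$ if $j$ and $a$ are in the same chain and $j$ comes no later than $a$. Let $T_a=\{j:j\preceq a\}$ be the \emph{prefix} ending at $a$.

The approval set of a request $(i,g)$ lies in one chain. Let $a(i,g)$ be its last project, so that $S^i_g\subseteq T_{a(i,g)}$. We treat the voter as a supporter of this whole prefix:
\begin{equation}\label{eq:closure}
A_i=\bigcup_{g:\,S^i_g\ne\emptyset}T_{a(i,g)}.
\end{equation}
Admissibility gives
\begin{equation}\label{eq:prefixcost}
c(T_{a(i,g)})\le s\,c_{a(i,g)}\le\sigma s f^i_g .
\end{equation}
Hence $c(A_i)\le\sigma sB$, and \S\ref{sec:prices} applies with $b=\sigma sB$. Supporter sets shrink along each chain, so by Lemma~\ref{lem:mono}(b) the weights are nonincreasing along each chain.

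We now pass weight from cheaper projects to more expensive ones. Define
\begin{equation}\label{eq:q}
q_a=y_a+\sum_{j\prec a}\frac{c_j}{s\,c_a}\,(y_j-y_a).
\end{equation}

\begin{lemma}\label{lem:lift}
Let $y\in[0,1]^P$ be nonincreasing along each chain. Then:
\begin{enumerate}
\item[(a)] $q_a$ is a convex combination of $(y_j)_{j\preceq a}$, with coefficients that do not depend on $y$;
\item[(b)] $q_a\ge y_a$ and $c_aq_a\ge\frac1s\sum_{j\preceq a}c_jy_j$;
\item[(c)] $q$ is nonincreasing along each chain;
\item[(d)] $\sum_{a\in C}c_aq_a\le2\sum_{j\in C}c_jy_j$ for every chain $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $s-1$ projects $j\prec a$, and each has coefficient $c_j/(sc_a)\le1/s$. So the coefficient of $y_a$ is at least $1/s$. This proves (a) and the second part of (b). The first part of (b) holds because $y_j\ge y_a$ for $j\prec a$.

For (c), let $a'$ be the successor of $a$. In the convex combination for $q_{a'}$, replace $y_{a'}$ by $y_a\ge y_{a'}$. Since $c_{a'}\ge c_a$, this gives
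\[
q_{a'}\le y_a+\sum_{j\prec a}\frac{c_j}{s\,c_{a'}}(y_j-y_a)\le q_a.
\]
For (d), sum the inequality $c_aq_a\le c_ay_a+\frac1s\sum_{j\in C}c_jy_j$ over the at most $s$ projects $a\in C$. \qed
\end{proof}

The rounding must reproduce the probabilities exactly. Otherwise the rounding errors could depend on the votes and restore an incentive to lie. We state it for a general tree of constraints.

\begin{lemma}\label{lem:round}
Suppose that Assumption~\ref{ass:afford} holds. Let $x\ge0$ be rational and nonincreasing along each chain, with
\[
x_j\le\frac1{17s}\quad\text{for all } j,\qquad
\sum_{j\in P_l}c_jx_j\le\frac{8}{17h}B_l\quad\text{for all } l.
\]
In polynomial time one can construct a lottery over feasible outcomes $Q$ such that $\Pr[j\in Q]=x_j$ for all $j$, and $Q$ always meets each chain in a prefix or in the empty set.
\end{lemma}

\begin{proof}
Put $\xi_a=x_a-x_{a'}$ if $a$ has a successor $a'$, and $\xi_a=x_a$ otherwise. We maintain a feasible outcome $Q(\omega)$ for each $\omega\in[0,1)$, initially empty. We process the prefixes in order of nonincreasing cost, and add $T_a$ to $Q(\omega)$ on a set of points of measure exactly $\xi_a$.

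Call $\omega$ \emph{blocked} for $T_a$ if $Q(\omega)$ already has a prefix from the same group, or if adding $T_a$ would violate a funding constraint. The numbers $\xi$ in a chain sum to the first value of $x$ in that chain, and a group has at most $s$ chains. So the points blocked for the first reason have measure at most $1/17-\xi_a$.

Suppose that $\omega$ is blocked by a label $l$ of $a$, so that $c(Q(\omega)\cap P_l)+c(T_a)>B_l$. Since $c(T_a)\le B_l$, the set $Q(\omega)\cap P_l$ contains an earlier prefix, which costs at least $c(T_a)$. Hence $c(Q(\omega)\cap P_l)>B_l/2$. The average of $c(Q(\omega)\cap P_l)$ over $\omega$ is at most
\[
\sum_{k\in P_l}\xi_k\,c(T_k)=\sum_{j\in P_l}c_jx_j\le\frac8{17h}B_l .
\]
By Markov's inequality, label $l$ blocks measure at most $16/(17h)$. Project $a$ has at most $h$ labels, so the unblocked points have measure at least $\xi_a$.

We use the leftmost unblocked points. Each step then creates at most one new breakpoint, so $Q(\cdot)$ is constant on at most $m+1$ intervals. No point receives two prefixes from one group. For uniform $\omega$, we therefore get $\Pr[j\in Q(\omega)]=\sum_{a\succeq j}\xi_a=x_j$. \qed
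\end{proof}

\subsection{The Mechanism and Its Analysis}\label{sec:mainproof}

\noindent\textbf{Mechanism.} Let $b=\sigma sB$ and $K=17\sigma s$.
\begin{enumerate}
\item Form the sets $A_i$ by \eqref{eq:closure}.
\item Compute the weights $y$ by \eqref{eq:y} and the numbers $q$ by \eqref{eq:q}.
\item Draw the outcome from the lottery of Lemma~\ref{lem:round} for $x=q/K$.
\end{enumerate}

\begin{proof}[of Theorem~\ref{thm:main}]
\emph{Feasibility and running time.} We have $x_j\le1/K\le1/(17s)$. Lemmas~\ref{lem:spend} and~\ref{lem:lift} give $\sum_jc_jx_j\le8b/K=8B/17$, and $x$ is nonincreasing along chains. So Lemma~\ref{lem:round} applies with $h=1$. Each demand function is piecewise linear in $1/\theta$ with at most $2m$ breakpoints, so the prices can be computed exactly in polynomial time.

\emph{Strategyproofness.} Consider a request $(i,g)$ in the true vote of voter $i$, and let $a=a(i,g)$. For $j\preceq a$, put $\Delta_j=u_{ig}(T_j)-u_{ig}(T_j\setminus\{j\})$, which is nonnegative by (U1). Whatever she reports, the outcome meets the chain of $a$ in a prefix or in the empty set. Telescoping and (U1) give
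\[
\E[u_{ig}(Q)]=\sum_{j\preceq a}\Delta_j\Pr[j\in Q]=\frac1K\sum_{j\preceq a}\Delta_jq_j .
\]
By Lemma~\ref{lem:lift}(a), this is a fixed nonnegative combination of the weights $y_j$ with $j\preceq a$. All these projects lie in her truthful set $A_i$. By Lemma~\ref{lem:mono}(a), no misreport increases any of these weights. Summing over her requests proves strategyproofness.

\emph{Welfare.} If $a(i,g)$ is funded, then so is all of $S^i_g$. Hence $\E[U(Q)]\ge W/K$, where
\[
W=\sum_{\text{requests }(i,g)}v_{ig}\,q_{a(i,g)} .
\]
It suffices to show that $\OPT\le2W$. By (U3) and Lemma~\ref{lem:lift}(b),
\begin{equation}\label{eq:W}
W\;\ge\;\frac1{\sigma s}\sum_{\text{requests }(i,g)}\ \sum_{j\preceq a(i,g)}c_jy_j
\;=\;\frac1{\sigma s}\sum_jc_j\nu_jy_j .
\end{equation}
With $p=p(\nu)$, Lemma~\ref{lem:score} then gives $W\ge2pB$.

Let $Q^*$ be an optimal outcome. Call a request \emph{popular} if $\nu_{a(i,g)}\ge2p$. A popular request has $q_{a(i,g)}=y_{a(i,g)}=1$. So the popular requests contribute at most $W$ to $U(Q^*)$.

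We claim that each project $j$ is approved in at most $2p$ unpopular requests. If there are any such requests, they belong to distinct voters, and their last projects all lie in the chain of $j$. Let $a$ be the earliest of these last projects. All these voters support $a$, and $\nu_a<2p$, which proves the claim. By (U2), the unpopular requests contribute at most
\[
\sum_{j\in Q^*}2p\,c_j\le2pB\le W
\]
to $U(Q^*)$. Thus $\OPT\le2W\le34\sigma s\,\E[U(Q)]$. \qed
\end{proof}

\subsection{Funding Constraints and Unaffordable Groups}

To handle maximum funding constraints, we give each label its own price. A project faces the highest price among its labels, again computed without its supporters.

\begin{theorem}\label{thm:laminar}
Under laminar maximum funding constraints of height $h$ and Assumption~\ref{ass:afford}, there is a polynomial-time strategyproof mechanism on admissible votes with ratio at most $34h^2\lambda\sigma s$.
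\end{theorem}

\begin{corollary}\label{cor:afford}
Without Assumption~\ref{ass:afford}, Theorem~\ref{thm:laminar} holds with ratio $34\cdot2^s h^2\lambda\sigma s$.
\end{corollary}

The proofs are in Appendices~\ref{app:laminar} and~\ref{app:afford}.

\subsection{Interactions That Do Not Follow the Groups}

For unit costs, the weights of \S\ref{sec:prices} can be rounded without any knowledge of which projects interact. In this subsection there are no groups. Each voter reports only the set of projects that matter to her.

\begin{theorem}\label{thm:free}
Suppose that projects have unit costs and that the only constraint is the overall budget. Fix an integer $\rho\ge1$. There is a polynomial-time randomized rule on approval sets $A_i$ of size at most $\rho B$ that always respects the budget and has the following properties.
\begin{enumerate}
\item[(a)] Reporting $A_i$ maximizes the expectation of every monotone utility that depends only on $Q\cap A_i$, whatever the other votes are.
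\item[(b)] Suppose that each $u_i$ is a matroid rank function that depends only on $Q\cap A_i$, and that $|X|\le\rho\,u_i(X)$ for all $X\subseteq A_i$. Then the rule has ratio at most $10\rho$.
\end{enumerate}
If $m\ge\rho B$, every rule on these approval sets that satisfies (a) has ratio at least $\rho$ for the utilities in (b).
\end{theorem}

The proof is in Appendix~\ref{app:free}. For $\rho=1$, the votes are Knapsack votes and (b) concerns the overlap utility $|Q\cap A_i|$. The case $\rho=s$ covers voters who form their own disjoint classes of at most $s$ substitutes, with positive integer caps summing to at most $B$.

\subsubsection{Implications of the results.}
The proofs of Theorems~\ref{thm:main} and~\ref{thm:laminar} use only (U1) for incentives, and only (U1)--(U3) for welfare. The same mechanisms therefore serve voters whose interactions within a group cannot be written on a PBPI ballot, as long as their utilities have these properties. Examples are soft complements and mixtures of substitutes and complements, both of which Goyal et al.\ list as limitations of the ballot. Our mechanisms do not read the complementarity bits. They use the fund allocations only to limit what a voter can approve. By the next section, no use of this information can improve the worst-case ratio in Theorem~\ref{thm:main} by more than a constant factor.

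\section{Limits of Strategyproof Aggregation in PBPI}

The bounds in this section hold regardless of running time.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For all integers $\sigma,s\ge1$ and every $\varepsilon>0$, there is an election satisfying the hypotheses of Theorem~\ref{thm:main} in which every strategyproof mechanism has ratio at least $\sigma s-\varepsilon$.
\item[(b)] For every square $m\ge4$, there is an election with $m$ unit-cost projects, non-laminar maximum constraints, and $s=\sigma=\lambda=1$, in which every strategyproof mechanism has ratio at least $\sqrt m/2$.
\item[(c)] For every square $m\ge4$, there is an election with $m$ projects of unequal costs and $s=\sigma=1$, whose only constraint is that exactly $B$ be spent, in which every strategyproof mechanism has ratio at least $\sqrt m/3$.
\end{enumerate}
\end{theorem}

Goyal et al.\ showed that exact welfare maximization can be manipulated under non-laminar constraints. Part (b) shows that, in general, no other rule repairs this at bounded cost. All three parts rest on the familiar fact that a mechanism without payments cannot verify how much a voter has at stake.

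\begin{lemma}\label{lem:lower}
Consider $r$ voters and numbers $R,\mu>0$. Suppose that each voter $g$ has a \emph{large} vote with utility $L_g$ and finitely many \emph{small} votes, all admissible, such that:
\begin{enumerate}
\item[(i)] each small vote $e$ has utility $\mu_eI_e(Q)$, where $I_e(Q)\in\{0,1\}$ and $0<\mu_e\le\mu$;
\item[(ii)] $L_g=R\cdot\E_e[I_e]$ for some distribution over the small votes of $g$, and $L_g(Q)=R$ for some feasible $Q$;
\item[(iii)] no feasible outcome gives positive utility to small votes of two different voters.
\end{enumerate}
Then every strategyproof mechanism has ratio at least $(1/r+\mu/R)^{-1}$.
\end{lemma}

\begin{proof}
Draw a small vote $e_g$ for each voter independently from the distributions in (ii), and let $Q$ be the outcome. By (iii), some voter $g$ has $\E[I_{e_g}(Q)]\le1/r$. Let $Q'$ be the outcome when she submits her large vote instead. Strategyproofness gives $\E[I_{e_g}(Q')]\le1/r$. Since $Q'$ is independent of $e_g$, this says that $\E[L_g(Q')]\le R/r$.

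Now regard the large vote as her true vote. The other voters together receive at most $\mu$. So for some choice of their small votes, the expected welfare is at most $R/r+\mu$, while $\OPT\ge R$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
(a) Take $r$ non-contradictory groups, each with $s$ projects of cost $\sigma$, and let $B=\sigma s$. Voter $g$ approves all of $z_g$ as complements. She allocates $1$ to this group in her only small vote, and $\sigma s$ in her large vote. At most one group can be completed. Apply Lemma~\ref{lem:lower} with $R=\sigma s$ and $\mu=1$, and take $r$ large.

(b) Let $r=\sqrt m$ and $B=r$. Divide the projects into $r$ \emph{packages} of $r$ projects each. The groups are singletons. For every two projects from different packages, add a label on that pair with maximum funding $1$. In her large vote, voter $g$ approves all of package $g$. In a small vote, she approves one project of it. She allocates to each approved project its cost. Apply Lemma~\ref{lem:lower} with the uniform distribution, $R=r$, and $\mu=1$.

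(c) Again use $r=\sqrt m$ packages of $r$ projects. Put $d_g=(2r)^g$, $C=(2r)^{r+2}$, and $B=rC$. Package $g$ has $r-1$ projects of cost $C+d_g$ and one of cost $C-(r-1)d_g$. The deviations of all costs from $C$ have absolute values summing to less than $C$. So a set of cost exactly $B$ has exactly $r$ projects.

Suppose that such a set has $\alpha_g\in\{0,\dots,r-1\}$ projects of the first kind and $\beta_g\in\{0,1\}$ of the second kind from package $g$. Then
\[
\sum_g\big(\alpha_g-(r-1)\beta_g\big)\,d_g=0 .
\]
The coefficients are integers of absolute value at most $r-1$, and $d_g>(r-1)\sum_{g'<g}d_{g'}$. Hence all coefficients vanish, and the feasible outcomes are exactly the packages.

Define the votes as in (b), and choose the small vote for project $j$ with probability $c_j/B$. Apply Lemma~\ref{lem:lower} with $R=rC$ and $\mu=2C$. \qed
\end{proof}

Finally, we show that randomization is necessary. We use the Gibbard--Satterthwaite theorem \cite{gibbard,satterthwaite}: a deterministic, onto, strategyproof rule from all profiles of strict rankings of at least three alternatives always selects the top choice of one fixed voter.

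\begin{theorem}\label{thm:det}
With $n\ge2$ voters, three non-contradictory groups of two unit-cost projects, and $B=3$, every deterministic strategyproof mechanism has ratio at least $n-\frac12$.
\end{theorem}

\begin{proof}
Suppose that the ratio is finite. For a ranking $(g_1,g_2,g_3)$ of the groups, let $V(g_1,g_2,g_3)$ be the vote that allocates $2$ to $g_1$ and $1$ to $g_2$, and approves both projects of each as complements. On a profile of such votes, the mechanism must complete a group, or its welfare is zero. It cannot complete two. It therefore defines a strategyproof rule from rankings to groups.

This rule is onto. Suppose that every voter requests only group $g_1$, as complements and with allocation $2$. Then $g_1$ must be completed. Change the votes one at a time to $V(g_1,g_2,g_3)$. After each change $g_1$ must still be completed, since otherwise that voter would gain by returning to her previous vote.

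So the rule has a dictator. Let her vote $V(1,2,3)$, and let everyone else vote $V(2,3,1)$. The mechanism completes group $1$ and has welfare $2$. Completing group $2$ gives welfare $2n-1$. \qed
\end{proof}

\section{Conclusions}

Complements and unequal costs are compatible with strategyproofness and a welfare guarantee that does not deteriorate as the election grows. With an overall budget and affordable groups, the best ratio is $\Theta(\sigma s)$. The bound comes from letting non-supporters set each project's price, which is affordable because every vote respects the budget.

Several questions remain. The lower bound of $s$ uses voters who value a bundle of complements below its total cost. We do not know the best ratio when such votes are excluded, or when there are only substitutes. We have also not determined how much of the factors $h^2\lambda$ in Theorem~\ref{thm:laminar} and $2^s$ in Corollary~\ref{cor:afford} is necessary. For practice, the main question is how to spend the leftover budget without losing strategyproofness.

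\begin{thebibliography}{99}

\bibitem{dughmi}
Dughmi, S.: A truthful randomized mechanism for combinatorial public projects via convex optimization. In: EC (2011). arXiv:1103.0041

\bibitem{efgmm}
Eden, A., Feldman, M., Goldner, K., Mauras, S., Mohan, D.: Constant approximation for private interdependent valuations. In: FOCS (2023)

\bibitem{efmm}
Eden, A., Feldman, M., Mauras, S., Mohan, D.: Private interdependent valuations: New bounds for single-item auctions and matroids. arXiv:2402.12017 (2024)

\bibitem{egz}
Eden, A., Goldner, K., Zheng, S.: Private interdependent valuations. In: SODA (2022)

\bibitem{fairstein}
Fairstein, R., Meir, R., Gal, K.: Proportional participatory budgeting with substitute projects. arXiv preprint (2021)

\bibitem{fm}
Filos-Ratsikas, A., Miltersen, P.B.: Truthful approximations to range voting. In: WINE (2014). arXiv:1307.1766

\bibitem{fotakis}
Fotakis, D., Tzamos, C., Zampetakis, E.: Who to trust for truthfully maximizing welfare? arXiv:1507.02301 (2015)

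\bibitem{gibbard}
Gibbard, A.: Manipulation of voting schemes: A general result. Econometrica 41(4), 587--601 (1973)

\bibitem{goel}
Goel, A., Krishnaswamy, A.K., Sakshuwong, S., Aitamurto, T.: Knapsack voting for participatory budgeting. ACM Transactions on Economics and Computation 7(2) (2019)

\bibitem{gsg}
Goyal, M., Sarmasarkar, S., Goel, A.: A mechanism for participatory budgeting with funding constraints and project interactions. arXiv:2305.11296 (2023)

\bibitem{jain}
Jain, P., Sornat, K., Talmon, N.: Participatory budgeting with project interactions. In: IJCAI (2020)

\bibitem{rey}
Rey, S., Endriss, U., de Haan, R.: Shortlisting rules and incentives in an end-to-end model for participatory budgeting. In: IJCAI (2021). arXiv:2010.10309

\bibitem{satterthwaite}
Satterthwaite, M.A.: Strategy-proofness and Arrow's conditions. Journal of Economic Theory 10(2), 187--217 (1975)

\bibitem{woodall}
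Woodall, D.R.: Monotonicity of single-seat preferential election rules. Discrete Applied Mathematics 77(1), 81--98 (1997)

\bibitem{yuan}
Yuan, J., Tang, S.: Submodular participatory budgeting. arXiv:2406.13586 (2024)

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:laminar}}\label{app:laminar}

Form the sets $A_i$ by \eqref{eq:closure}, and put $b_l=\lambda\sigma sB_l$. By \eqref{eq:prefixcost} and admissibility, $c(A_i\cap P_l)\le b_l$ for all $i$ and $l$.

Let $P_l^\circ$ be the set of projects of $P_l$ that lie in no child of $l$. Working up from the leaves, define
\begin{align*}
D_l(w,\theta)&=\sum_{j\in P_l^\circ}c_j\,\phi(w_j/\theta)+\sum_{l'\text{ child of }l}\min\{2b_{l'},D_{l'}(w,\theta)\},\\
p_l(w)&=\min\{\theta\ge0:D_l(w,\theta)\le2b_l\},\qquad
\pi_j(w)=\max_{l:\,j\in P_l}p_l(w).
\end{align*}
Each $D_l$ is continuous and nonincreasing in $\theta$, nondecreasing in $w$, and zero for large $\theta$. It is piecewise linear in $1/\theta$, with at most two breakpoints per project and one per label. So all prices can be computed in polynomial time.

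The mechanism uses the weights $y_k=\phi(\nu_k/\pi_k(\nu^k))$, defines $q$ by \eqref{eq:q}, and applies Lemma~\ref{lem:round} to $x=q/K$ with $K=17h^2\lambda\sigma s$.

\medskip\noindent\textbf{Strategyproofness.}
Each $\pi_k$ is nondecreasing in $w$, so Lemma~\ref{lem:mono}(a) holds with the same proof. Lemma~\ref{lem:mono}(b) holds for projects with the same labels, and hence within each chain. So Lemma~\ref{lem:lift} applies. Once we check the hypotheses of Lemma~\ref{lem:round}, the strategyproofness argument of \S\ref{sec:mainproof} applies unchanged.

\medskip\noindent\textbf{Feasibility.}
Let $h_l\le h$ be the number of labels on a longest downward path starting at $l$. We show by induction on $h_l$ that
\begin{equation}\label{eq:lamspend}
\sum_{j\in P_l}c_jy_j\le2(h_l+1)b_l .
\end{equation}
Assume that some project of $P_l$ has positive weight. Among such projects, let $k$ minimize $\theta_k=\max\{\pi_k(\nu^k),\nu_k/2\}$. As in Lemma~\ref{lem:spend}, inequality \eqref{eq:lip} holds for all $j\in P_l$, and
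\[
\sum_{j\in P_l}c_j\frac{|N_j\cap N_k|}{\theta_k}=\frac1{\theta_k}\sum_{i\in N_k}c(A_i\cap P_l)\le2b_l .
\]

Expand the recursion for $D_l(\nu^k,\theta_k)$, stopping at each label $l'$ where the minimum equals $2b_{l'}$. This gives a family $M$ of proper descendants of $l$ with disjoint project sets. Let $X$ be the set of the remaining projects of $P_l$. Since $\theta_k\ge p_l(\nu^k)$,
\[
\sum_{l'\in M}2b_{l'}+\sum_{j\in X}c_j\,\phi(\nu^k_j/\theta_k)=D_l(\nu^k,\theta_k)\le2b_l .
\]
For $l'\in M$ we have $h_{l'}+1\le h_l$, so by induction $\sum_{j\in P_{l'}}c_jy_j\le h_l\cdot2b_{l'}$. For $j\in X$ we use \eqref{eq:lip}. Together these give
\[
\sum_{j\in P_l}c_jy_j\le h_l\,D_l(\nu^k,\theta_k)+2b_l\le2(h_l+1)b_l .
\]
For a leaf, $M$ is empty, so this argument also covers the base case.

By \eqref{eq:lamspend} and Lemma~\ref{lem:lift}(d),
\[
\sum_{j\in P_l}c_jx_j\le\frac{4(h+1)b_l}{K}=\frac{4(h+1)}{17h^2}B_l\le\frac8{17h}B_l .
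\]
Also $x_j\le1/K\le1/(17s)$. So Lemma~\ref{lem:round} applies.

\medskip\noindent\textbf{Welfare.}
From now on, all prices are evaluated at the full score vector $\nu$. Let $y^*_j=\phi(\nu_j/\pi_j)$. Since $\nu^j\le\nu$, we have $y^*_j\le y_j$.

For $j\in P_l$, let $\pi^l_j$ be the largest price of a label of $j$ in the subtree rooted at $l$. We claim that for every $\theta\ge0$,
\begin{equation}\label{eq:fill}
\sum_{j\in P_l}c_j\,\phi\big(\nu_j/\max\{\theta,\pi^l_j\}\big)=\min\{2b_l,D_l(\nu,\theta)\}.
\end{equation}
Put $\theta'=\max\{\theta,p_l\}$. Applying the claim inductively to the children of $l$ at $\theta'$ shows that the left side equals $D_l(\nu,\theta')$. If $\theta\ge p_l$, this is $D_l(\nu,\theta)$, which is at most $2b_l$. If $\theta<p_l$, it is $D_l(\nu,p_l)=2b_l$, which is less than $D_l(\nu,\theta)$. This proves \eqref{eq:fill}.

Let $Q^*$ be optimal and fix $\tau>0$. The set $J_\tau=\{j:\pi_j>\tau\}$ is the disjoint union of the sets $P_l$ over the topmost labels $l$ with $p_l>\tau$. For such a label, $\pi_j=\pi^l_j$ for all $j\in P_l$. So \eqref{eq:fill} with $\theta=0$ gives
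\[
\sum_{j\in P_l}c_jy^*_j=2b_l\ge2\sigma s\,c(Q^*\cap P_l).
\]
Summing over these labels gives $\sum_{j\in J_\tau}c_jy^*_j\ge2\sigma s\,c(Q^*\cap J_\tau)$. Integrating over $\tau>0$ gives
\[
\sum_jc_j\pi_jy^*_j\ge2\sigma s\sum_{j\in Q^*}c_j\pi_j .
\]
Define $W$ as in \S\ref{sec:mainproof}. Inequality \eqref{eq:W} still holds, and $y^*_j>0$ implies $\nu_j\ge\pi_j$. Hence $W\ge2\sum_{j\in Q^*}c_j\pi_j$.

Call a request with last project $a$ popular if $\nu_a\ge2\pi_a$. Then $q_a=y_a=y^*_a=1$, so the popular requests contribute at most $W$ to $U(Q^*)$. The prices $\pi_j$ are constant on each chain. So the argument of \S\ref{sec:mainproof} shows that project $j$ is approved in at most $2\pi_j$ unpopular requests. By (U2), these requests contribute at most $2\sum_{j\in Q^*}c_j\pi_j\le W$. Therefore $\OPT\le2W\le2K\,\E[U(Q)]$. \qed

\subsection{Proof of Corollary~\ref{cor:afford}}\label{app:afford}

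Before reading the votes, choose a uniformly random subset of each non-contradictory group. Keep this subset if it is feasible, and otherwise keep nothing from that group. From each contradictory group, keep the projects that are feasible on their own. The kept projects satisfy Assumption~\ref{ass:afford}.

Restrict each vote to the kept projects as follows. Delete a request for complements if any of its projects was removed. In every other request, delete the removed projects, and delete the request if none remain. The restricted vote is admissible and gives the same utility as the original on every set of kept projects. Run the mechanism of Theorem~\ref{thm:laminar} on the restricted votes. This is strategyproof for each choice of kept projects, and hence overall.

Let $Q^*$ be optimal in the original election. For each $g$, all of $Q^*\cap z_g$ is kept with probability at least $2^{-s}$. The union of the parts of $Q^*$ that are kept entirely is feasible. Welfare is additive across groups, so the expected optimum of the restricted election is at least $2^{-s}\,\OPT$. \qed

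\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}

Compute the weights \eqref{eq:y} with $b=\rho B$, and put $x_j=y_j/(4\rho)$. By Lemma~\ref{lem:spend}, $\sum_jx_j\le B$. Make $B$ independent draws. Each draw yields project $j$ with probability $x_j/B$, and yields nothing with the remaining probability. Fund the set $Q$ of projects drawn, so that $|Q|\le B$. (If $B\ge m$, simply fund all projects.)

(a) By Lemma~\ref{lem:mono}(a), a misreport by voter $i$ does not increase $x_j$ for any $j\in A_i$. We can therefore couple each draw so that, whenever it yields some $j\in A_i$ under the misreport, it yields the same $j$ under the truthful report. The outcome $Q'$ under the misreport then always satisfies $Q'\cap A_i\subseteq Q\cap A_i$. The claim follows from monotonicity.

(b) Fix a voter $i$, and let $Y$ be the set of projects drawn before a given draw. The projects of $A_i$ that her matroid spans with $Y$ form a set of rank at most $u_i(Y)$. So there are at most $\rho\,u_i(Y)$ of them, and their values $x_j$ sum to at most $u_i(Y)/4$. Drawing any other project of $A_i$ raises her utility by $1$. Since $Y\subseteq Q$, the expected gain from this draw is at least
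\[
\frac1B\Big(\sum_{j\in A_i}x_j-\tfrac14\,\E[u_i(Q)]\Big).
\]
Summing over the $B$ draws gives $\E[u_i(Q)]\ge\frac45\sum_{j\in A_i}x_j$. Summing over voters gives $\E[U(Q)]\ge\frac1{5\rho}\sum_j\nu_jy_j$.

Let $p=p(\nu)$ and let $Q^*$ be optimal. Since $u_i(Q^*)\le|Q^*\cap A_i|$, Lemma~\ref{lem:score} gives
\[
\OPT\le\sum_{j\in Q^*}\nu_j\le\sum_{j:\,\nu_j\ge2p}\nu_j+2pB\le2\sum_j\nu_jy_j\le10\rho\,\E[U(Q)].
\]

For the lower bound, take one voter and a set $A$ of $\rho B$ projects. When she reports $A$, some $k\in A$ is funded with probability at most $1/\rho$. The utility $\mathbf 1[k\in Q]$ is monotone and depends only on $Q\cap A$. By (a), project $k$ is therefore funded with probability at most $1/\rho$ under the report $\{k\}$ as well. A voter with approval set $\{k\}$ and this utility satisfies the hypotheses of (b). The rule gives her at most $1/\rho$, while $\OPT=1$. \qed

\end{document}
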